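# The Exact Expressive Power of Edge Contraction Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling by edge contraction can make a message-passing network more expressive than the Weisfeiler-Leman (WL) test. Lachi et al. (2025) proved this for one pair of graphs and left the extent of the gain open. We determine it exactly for connected graphs and for networks whose output does not depend on tie-breaking. Their single-edge operator XP computes an invariant function if and only if that function takes equal values on regular graphs with the same degree and the same constant node feature. Adding EdgePool or ClusterPool layers yields no further functions. On $n$ nodes, $\lfloor n/3\rfloor-1$ XP layers are necessary and sufficient to compute all these functions, except for $n=11$, where the answer is three. We also locate XP in the folklore WL hierarchy: $L$ layers are bounded by dimension $2L+1$, but not by dimension $2L$.

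## 1 Introduction

Message-passing neural networks (MPNNs) separate at most the graphs that the WL test separates (Morris et al., 2019; Xu et al., 2019). Most remedies enlarge the computation by working with tuples of nodes or with marked copies of the input (Qian et al., 2022; Rattan & Seppelt, 2023). Universal models can be obtained by individualizing nodes, as isomorphism solvers do (McKay & Piperno, 2014; Dupty et al., 2022; Soeteman & ten Cate, 2025). These models retain the input graph throughout.

Pooling discards part of the graph, so it may lose information. Bianchi & Lachi (2023) gave conditions under which it preserves WL expressivity. Lachi et al. (2025, Theorem 4.4) showed that it can gain expressivity: two WL indistinguishable graphs on six nodes become distinguishable after edges are contracted. They proposed XP, which contracts one highest-scoring edge per layer, and left upper bounds for such operators open. Subsequent work proves further strict gains by processing the interior of clusters (Sbicego et al., 2026) or by tracking a metric invariant along contractions (Limbeck et al., 2026). These results exhibit separating examples, but do not say which graphs remain indistinguishable.

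We replace the single pair in the theorem of Lachi et al. (2025) by *all* pairs of non-isomorphic connected graphs, apart from regular graphs with constant features. We prove that this exception is unavoidable for XP, EdgePool (Diehl, 2019) and ClusterPool (Snelleman et al., 2024). The reason is that a contraction between two different WL colors can be undone, whereas a contraction inside one color can hide a rewiring. We then determine the optimal number of XP layers for every graph size. Finally, we give a tight bound on XP in the WL hierarchy, which answers the question about upper bounds for this operator.

## 2 Preliminaries

Graphs are finite, simple and undirected. They carry node features $h_v$, which isomorphisms must preserve, and $\mathcal N_v$ is the neighborhood of $v$. We fix a finite nonempty set of input features and write $\mathbb G_n$ for the connected graphs on $n$ nodes with such features. A graph is **uniform** if it is regular and all its nodes have the same feature. Its **type** consists of its degree and this feature.

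### 2.1 Expressivity and Equitable Partitions

A partition of the nodes into **cells** is **equitable** if features are constant on cells and every node of a cell $C$ has the same number $e(C,D)$ of neighbors in each cell $D$. The final WL colors form the coarsest equitable partition, called the **stable** partition. Unless we specify another partition, cells are those of the stable one. To **individualize** a node is to give it a feature of its own.

Two graphs on one node set **share** a partition if it is equitable in both, with the same features and the same numbers $e(C,D)$. Two graphs are WL indistinguishable exactly when their nodes can be identified so that they share a partition (Ramana et al., 1994). We write $Q(G)$ for the WL equivalence class of $G$. It determines the colors, the cell sizes and the numbers $e(C,D)$. We call $G$ **WL identified** if $Q(G')=Q(G)$ implies $G'\cong G$.

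We write $k$-FWL for the folklore $k$-dimensional test. Thus 1-FWL is the WL test, and 2-FWL is often called 3-WL. Two graphs are $k$-FWL indistinguishable exactly when Duplicator wins the following game with $k+1$ pebble pairs (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

### 2.2 Edge-Based Pooling

We use the select-reduce-connect description of Grattarola et al. (2022). The function `SEL` partitions the nodes into supernodes, with membership indicators $s_v^j$. The function `RED` computes the feature of supernode $j$ from the multiset $\{\!\{(h_v,s_v^j):v\in V\}\!\}$. As in Lachi et al. (2025), M-`RED` denotes an injective choice, and M-`CON` joins two distinct supernodes whenever an edge runs between them. We always use M-`CON`.

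**Definition 2.1** (Edge-based operators). Give each edge $uv$ a symmetric score $p(h_u,h_v)$.

- **XP** contracts one edge of maximal score, if the graph has an edge.
- **EdgePool** contracts a maximal matching, chosen greedily in order of score.
- **ClusterPool** contracts all edges whose score exceeds a threshold.

Ties are broken arbitrarily.

**Definition 2.2** (Computing a function). A network of **depth** $L$ alternates $L+1$ message-passing stages with $L$ pooling layers and ends with a readout of the multiset of features. Each stage is a finite sequence of MPNN layers. A **run** is an evaluation with some choice at each tie. The network **computes** $f$ on $\mathbb G_n$ if every run on every $G\in\mathbb G_n$ outputs $f(G)$.

Such a network is permutation invariant under every tie-breaking rule. Our negative results allow arbitrary update, aggregation, score, reduce and readout functions. Our positive results prescribe these functions on finite sets only, so multilayer perceptrons with sum aggregation realize them (Xu et al., 2019).

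Let $a,u,v,b$ be a path on four distinct nodes such that $av$ and $ub$ are non-edges. A **flip at $uv$** replaces $au,vb$ by $av,ub$. It preserves all degrees and connectivity.

**Lemma 2.3.** *Let $G$ and $G'$ share a partition $\pi$, and apply the same message-passing stage to both.*

1. *They still share $\pi$, their readouts agree, and their maximal edge scores agree.*
2. *If $uv$ is an edge between singleton cells of $\pi$, then XP can select it in $G$ exactly when it can in $G'$. The pooled graphs share the partition obtained by replacing these two cells with the supernode.*
3. *If $G'$ arises from $G$ by a flip at $uv$, then XP can select $uv$ in $G$ exactly when it can in $G'$. The pooled graphs are identical.*

*Proof.* By induction on the layers, features are constant on cells and equal in both graphs. A score therefore depends only on the cells of the endpoints. The same pairs of cells carry edges in both graphs, which proves (1).

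In (2) and (3), the edge $uv$ is present in both graphs with the same score, and `RED` receives the same inputs. For (2), a node of any other cell $C$ is adjacent to the supernode exactly when $e(C,\{u\})+e(C,\{v\})>0$. For (3), a flip changes neither $G-u-v$ nor $\mathcal N_u\cup\mathcal N_v$. □

## 3 Contraction Across Cells Maintains All Information

For an edge $uv$, let $G/uv$ be the contracted graph in which the supernode has a new feature and every other node carries its stable color from $G$. The supernode does not record which of $u$ and $v$ a neighbor was attached to. This can be recovered by counting missing neighbors, as in the reconstruction of regular graphs by Kelly (1957).

**Proposition 3.1.** *Let $uv$ be an edge of $G$ with $u\in C$ and $v\in D$, where $C\ne D$ are cells.*

1. *Let $Q(G')=Q(G)$, and let $u'v'$ be an edge between the corresponding cells of $G'$. If $G/uv\cong G'/u'v'$, then $G\cong G'$.*
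2. *On $V\setminus\{u,v\}$, the stable partition of $G/uv$ equals that of $G$ with $u$ and $v$ individualized.*

*Proof.* For $w\ne u,v$, we have

$$\mathbf 1[w\in\mathcal N_u]=e(C_w,C)-|\mathcal N_w\cap(C\setminus\{u\})|,\tag{1}$$

where $C_w$ is the cell of $w$. Since $v\notin C$, the last term is determined by the colored graph $G-u-v$. The same holds for $v$ and $D$.

An isomorphism of the contracted graphs restricts to a color-preserving isomorphism from $G-u-v$ to $G'-u'-v'$. By Equation (1), it extends by $u\mapsto u'$ and $v\mapsto v'$. This proves the first claim.

Now take a partition of $V\setminus\{u,v\}$ that refines the old colors and is equitable in $G-u-v$. By Equation (1), adjacency to $u$ and adjacency to $v$ are constant on its cells. It therefore stays equitable when we add $u,v$ as singletons, and also when we add the supernode. Conversely, deleting singleton cells preserves equitability. Both partitions in the second claim are thus the coarsest partition of this kind. □

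This leads to a game. Start with $G_0=G$. Given the **history** $Q(G_0),\dots,Q(G_t)$, a **strategy** either stops or makes a **move**: it names two distinct cells of $G_t$ that are joined by an edge. An adversary picks such an edge $uv$, and $G_{t+1}=G_t/uv$. The strategy **identifies $G$ in $L$ moves** if every play stops at a WL identified graph after at most $L$ moves.

**Proposition 3.2.** *For every strategy and every $L<n$, there is an XP network of depth $L$, using M-`RED`, with the following properties on $\mathbb G_n$. The final multiset of features of any run on $G$ determines $Q(G)$. If the strategy identifies $G$ in $L$ moves, this multiset occurs in no run on a graph $G'\not\cong G$.*

*Proof.* First observe that one node's color determines $Q$ among connected graphs of a given order at most $n$. Indeed, suppose that two such graphs have a color in common after $2n$ rounds, when the coloring of their disjoint union is stable. By connectivity, the same colors occur in both. The identities $|C|e(C,D)=|D|e(D,C)$ fix the ratios of the cell sizes, and the order fixes the sizes.

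Use $2n$ injective MPNN layers in each stage. M-`RED` gives the supernode a feature of its own and renames the other features injectively, without losing any old feature. By induction, after stage $t$ the feature of a node encodes exactly the history and its color in $G_t$. We can therefore give score 1 to the edges between the two cells named by the strategy, and score 0 to all others. Once the strategy stops, we use constant scores; the features still determine the history up to that point.

Suppose that runs on $G$ and $G'$ end with equal multisets and that the strategy identifies $G$ in $L$ moves. The histories agree up to the stopping time $t$, and hence so do the moves. Since $G_t$ is WL identified, $G_t\cong G'_t$. Applying Proposition 3.1(1) backwards gives $G\cong G'$. □

## 4 The Exact Condition for Expressivity

For $n\ge3$, let

$$\ell(n)=\begin{cases}3&\text{if }n=11,\\ \lfloor n/3\rfloor-1&\text{otherwise.}\end{cases}$$

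**Theorem 4.1.** *Let $n\ge3$, and let $f$ be an isomorphism invariant, vector-valued function on $\mathbb G_n$. The following are equivalent.*

1. *A network of some depth with XP, EdgePool and ClusterPool layers computes $f$.*
2. *The function $f$ takes equal values on uniform graphs of the same type.*
3. *An XP network of depth $\ell(n)$, using M-`RED` and M-`CON`, computes $f$.*

*Moreover, for every $L<\ell(n)$, some function satisfying (2) is computed by no XP network of depth $L$.*

In particular, one network separates every pair of non-isomorphic graphs in $\mathbb G_n$ that are not both uniform. As in Theorem 4.4 of Lachi et al. (2025), the assignment matrices alone distinguish nothing. At each XP layer they agree on all inputs, up to the order of rows and columns.

The implication (3)⇒(1) is immediate. The next three subsections prove (1)⇒(2), (2)⇒(3), and the lower bound.

### 4.1 Edge-Based Pooling Cannot Separate Uniform Graphs

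We use the following theorem of Mahlmann & Schindelhauer (2005); see also Cooper et al. (2019). *For $d\ge3$, any two connected $d$-regular graphs on the same node set are linked by a sequence of flips.*

*Proof of (1)⇒(2).* For $d\le2$, a connected $d$-regular graph is determined by its order. By the flip theorem, it thus suffices to consider uniform graphs $G,G'$ that differ by one flip at $uv$. We construct runs with equal outputs.

Until a contraction occurs, all nodes of both graphs have the same feature, so all edges have the same score. A ClusterPool layer then either contracts nothing or collapses both graphs to the same single node. An XP layer may select $uv$ in both graphs. An EdgePool layer may select $uv$ first, followed by the same maximal matching of $G-u-v=G'-u-v$.

In each case, the first layer that contracts anything produces identical graphs, and we continue both runs identically. If nothing is ever contracted, the readouts agree. Hence $f(G)=f(G')$. □

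The argument also applies if ties are broken lexicographically by node index and only permutation invariance is required: number $u$ and $v$ first.

### 4.2 XP Identifies Every Other Graph

We use the decomposition behind the characterization of WL identified graphs (Kiefer et al., 2015; Arvind et al., 2017). A cell is **homogeneous** if it induces a complete or an empty graph. A pair of distinct cells is **mixed** if some, but not all, possible edges between them are present. Mixed pairs define a graph on the cells, and the union of the cells in one of its components is a **block**.

Between cells of different blocks, all edges or none are present. Consequently, individualization refines each block independently, and every new block lies inside an old one.

**Definition 4.2** (Types of blocks). A block is **solved** if either

- it is one cell inducing a perfect matching, the complement of one, or a 5-cycle; or
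- its cells are homogeneous, and its mixed pairs are perfect matchings that form a tree on the cells. This includes a single homogeneous cell.

A **triangle block** consists of three homogeneous cells of size at least two, pairwise joined by perfect matchings. A **cubic block** is one cell of ten nodes inducing a 3-regular graph.

These types can be read from $Q(G)$. The cell sizes and the numbers $e(C,D)$ determine a solved block up to an isomorphism that preserves cells. Such isomorphisms combine across blocks, so *a graph whose blocks are all solved is WL identified*.

Individualizing a node in a solved block leaves only solved blocks. A matching or its complement loses one pair of nodes. A tree of matchings loses one node from each cell. A 5-cycle leaves two cells of size two, joined by a perfect matching.

We measure progress by a potential on partitions, a method also used by Kiefer & Neuen (2024) for individualization. For a block $K$ with $c(K)$ cells, put

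$$\rho(K)=\begin{cases}0&\text{if $K$ is solved,}\\ |K|-c(K)&\text{if $K$ is a triangle block or a cubic block,}\\ |K|-c(K)-1&\text{otherwise.}\end{cases}$$

Let $\rho(G)\ge0$ be the sum over all blocks. The **slack** of $K$ is $\sigma(K)=|K|-c(K)-\rho(K)\ge0$. It is zero exactly for single nodes, triangle blocks and cubic blocks.

**Lemma 4.3.** *Let $G$ be connected, with at least two cells and an unsolved block. A strategy can force $\rho$ to drop by at least $3j$ in $j$ moves, where $j\in\{1,2\}$ may depend on the play.*

*Proof.* By Proposition 3.1(2), we may analyze a move as the individualization of both endpoints. Suppose that the number of cells inside a block $K$ grows by $g$, and that the new blocks inside $K$ have total slack $\sigma'$. The contribution of $K$ to $\rho$ then drops by

$$g+\sigma'-\sigma(K).\tag{2}$$

No contribution increases: solved blocks stay solved, and an unsolved block containing an endpoint has $g\ge1\ge\sigma(K)$. It suffices to obtain the required drop in one unsolved block $K$. We use three facts.

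**(F1)** *The sizes of a mixed pair $C,D$ are not coprime.* This follows from $|C|e(C,D)=|D|e(D,C)$ and $0<e(C,D)<|D|$.

**(F2)** *A move on a mixed pair $C,D$ splits $C$ and every cell mixed with $C$. It splits $C$ into at least three cells if $C$ is not homogeneous or if $e(D,C)\ge2$.* Indeed, let $u\in C$ and $v\in D$ be the endpoints. Then $u$ becomes a singleton, and adjacency to $u$ splits every cell mixed with $C$. In the two stated cases, adjacency to $u$ or to $v$, respectively, splits $C\setminus\{u\}$.

**(F3)** *Suppose that a cell splits into at most four cells, at least one of them a singleton, and that each is a singleton or a cubic block. Then all are singletons.* Otherwise there are at most three singletons. Inside the old cell, a singleton then has degree $0$, $1$ or $2$ modulo 10. A node of a cubic block has degree $3$, $4$, $5$ or $6$ modulo 10. But the old cell induces a regular graph.

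We distinguish three cases.

**The block has at least three cells.** Suppose that some mixed pair is not a perfect matching or contains a non-homogeneous cell, and move on it. By (F2), the pair gains at least three cells and a third cell splits, so $g\ge4$.

Otherwise, all cells are homogeneous and all mixed pairs are perfect matchings. A move on any mixed pair splits off a singleton from every cell, so $g\ge c(K)$. If $c(K)=3$, the unsolved block $K$ is a triangle block and $\sigma(K)=0$. In all cases, (2) is at least 3.

**The block has two cells.** Move on this pair. Since $K$ is unsolved, (F2) gives $g\ge3$. We must exclude $g=3$ with $\sigma'=0$. In that event, after naming the cells suitably, they split as $\{u\}\cup C_1$ and $\{v\}\cup D_1\cup D_2$. Either $C_1,D_1,D_2$ form a triangle block, or they are singletons by (F3). Either way they have a common size $m$. The old sizes $m+1$ and $2m+1$ contradict (F1).

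**The block has one cell.** Since $G$ is connected, some other cell is adjacent to $K$, and we move on this pair. Appendix A.1 shows that either this move yields a drop of at least 3, or one further move yields a total drop of at least 6. □

*Proof of (2)⇒(3).* Let the strategy stop at once on uniform graphs. Otherwise, let it apply Lemma 4.3 until all blocks are solved. The lemma remains applicable because contraction preserves connectivity and creates a singleton cell. The number of moves is at most $\lfloor\rho(G)/3\rfloor$.

A non-uniform graph has at least two cells. Hence $\rho(G)\le n-3$, unless it has exactly two cells and total slack zero. In that event each cell is a single node or a cubic block, so $n=11$ or $n=20$. For $n=11$, we have $\rho(G)=9$, and three moves suffice. For $n=20$, we have $\rho(G)=18$. The first move individualizes a node in both cubic blocks, and by Appendix A.1 each contribution drops by at least 3. Thus $1+4=\ell(20)$ moves suffice.

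The strategy therefore identifies every non-uniform graph in $\ell(n)$ moves. In the network of Proposition 3.2, two runs end with the same multiset only if their inputs are isomorphic or are uniform of the same type. By (2), the readout that maps this multiset to $f(G)$ is well defined. □

### 4.3 Fewer Pooling Layers Do Not Suffice

**Proposition 4.4.** *Let $m=\lfloor n/3\rfloor\ge2$. There is a non-uniform $G\in\mathbb G_n$ such that no XP network of depth at most $m-2$ computes the indicator of its isomorphism class.*

*Proof.* Take disjoint triangles $a_ib_ic_i$ for $1\le i\le m$. Make $a_1,\dots,a_m$ and $n-3m$ additional nodes into a clique, and give all nodes the same feature. For $i\ne j$, let $G_{ij}$ arise by the flip that replaces $a_ic_i,a_jc_j$ with $a_ic_j,a_jc_i$. It has two fewer triangles, so $G_{ij}\not\cong G$. The two graphs share the partition whose only non-singleton cells are $\{a_i,a_j\}$, $\{b_i,b_j\}$ and $\{c_i,c_j\}$.

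Fix a run on $G$. Call one of the $m$ triangles untouched while none of its nodes has been merged.

**Some layer contracts an edge between two untouched triangles.** This edge is some $a_ia_j$. By Lemma 2.3(2), the earlier contractions can be copied on $G_{ij}$. By Lemma 2.3(3), so can this one, and the pooled graphs are then identical.

**No layer does so.** Each layer then touches at most one new triangle, so two triangles $i,j$ remain untouched. By Lemma 2.3(1) and (2), the whole run can be copied on $G_{ij}$ with the same output.

In both cases, a graph not isomorphic to $G$ admits a run with the same output. □

For $n=6$, the graphs $G$ and $G_{12}$ are the pair used by Lachi et al. (2025). Appendix A.2 excludes depth two for $n=11$, which completes the proof of Theorem 4.1.

## 5 Placement of the Pooling Operators

### 5.1 XP in the WL Hierarchy

**Theorem 5.1.** *Let $L\ge1$.*

1. *If $G$ and $G'$ are $(2L+1)$-FWL indistinguishable, every XP network of depth $L$ has the same set of possible outputs on both.*
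2. *For a suitable $n$ and feature set, an XP network of depth $L$ computes a function on $\mathbb G_n$ that separates two $2L$-FWL indistinguishable graphs.*

*Proof.* The first part adapts the usual bound for marked graphs (Qian et al., 2022; Rattan & Seppelt, 2023). Fix a run on $G$ and represent each contracted edge by an edge of $G$. Every merged node is among the at most $2L$ endpoints of these edges. In the game with $2L+2$ pebble pairs, let Spoiler pebble these endpoints. Duplicator still wins with two remaining pairs, so the graphs are WL indistinguishable after the pebbled nodes are individualized. They therefore share a partition in which these nodes are singletons. Lemma 2.3 copies the run to $G'$, and the converse is symmetric.

For the second part, we use the construction of Cai et al. (1992), in the form given by Fürer (2001), over the complete graph $K_q$ with $q=2L+2$. Fiber $i$ of $G$ consists of the nodes $(i,x)$, where $x\in\mathbb F_2^{[q]\setminus\{i\}}$ has even weight. These nodes have feature $i$. For $i\ne j$, we join $(i,x)$ and $(j,y)$ if $x_j=y_i$. The graph $G'$ is defined in the same way, with odd weights in fiber 1.

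Both graphs are connected, since nodes of different fibers have a common neighbor in any third fiber. The zero vectors form a clique in $G$ that meets all fibers. Such a clique has even total weight, so $G'$ has none, and $G\not\cong G'$.

**Duplicator wins with $q-1$ pebble pairs.** For $F\subseteq E(K_q)$, let $\tau_F$ toggle coordinate $j$ of $(i,x)$ whenever $ij\in F$. This map respects the adjacency rule. Duplicator maintains a set $F$ and an unpebbled fiber $r$ such that $\tau_F$ matches the pebbles and gives the parity required by $G'$ exactly on the fibers other than $r$. Initially, $F=\emptyset$ and $r=1$.

After a pair is lifted, another fiber $r'$ is unpebbled. Put $F'=F\triangle\{rr'\}$. Duplicator plays $\tau_{F'}$ on fiber $r$ and $\tau_F$ elsewhere. If Spoiler pebbles fiber $r$, Duplicator continues with $(F',r')$. The invariant is preserved, so the graphs are $2L$-FWL indistinguishable.

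**A strategy identifies $G$ in $L$ moves.** In move $t$, name adjacent cells inside the fibers $2t-1$ and $2t$. By repeated use of Proposition 3.1(2), the final cells of unmerged nodes, together with the $2L$ endpoints as singletons, form an equitable partition of $G$.

A singleton in fiber $i$ makes coordinate $i$ constant on every cell outside that fiber. In each of the last two fibers, all coordinates but one are thus constant on cells, and parity fixes the remaining one. These fibers therefore consist of singletons. Now every fiber contains a singleton, so all cells are singletons, and the final graph is WL identified. By Proposition 3.2, an XP network of depth $L$ computes the indicator of the isomorphism class of $G$. □

Each XP layer thus raises the least WL dimension that bounds the network by exactly two. Already one layer separates graphs that 3-WL cannot.

### 5.2 Other Operators and Virtual Nodes

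**EdgePool and ClusterPool.** By Theorem 4.1, every function on $\mathbb G_n$ computed with these operators is also computed with XP alone. All three fail on uniform graphs. This agrees with the experiments of Lachi et al. (2025), in which XP, EdgePool and ClusterPool separate 3, 0 and 0 of the 140 regular BREC pairs. That benchmark tests individual pairs statistically, so our theorem does not exclude occasional successes there.

**XP with a virtual node.** Add a node with a new feature and join it to all others. This turns every graph into a connected, non-uniform graph, and it preserves non-isomorphism. Theorem 4.1 gives the following.

**Corollary 5.2.** *Let $n\ge2$. With one virtual node, XP networks of depth $\ell(n+1)$ compute every isomorphism invariant function on all $n$-node graphs with the given feature set, connected or not.*

## 6 Conclusion

We characterized the functions on connected graphs that edge-based pooling computes independently of tie-breaking. Uniform graphs are the only obstruction, and one virtual node removes it. For XP, we determined the optimal number of pooling layers and the tight WL bound at each depth.

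Our networks depend on $n$, and their perceptrons may be exponentially large. The results therefore give neither an efficient isomorphism test nor a guarantee for training. Theorem 4.1 also does not cover networks that break ties at random and may err with small probability.

## References

- V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Computational Complexity*, 2017.
- F. M. Bianchi, V. Lachi. The expressive power of pooling in graph neural networks. *NeurIPS*, 2023.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- C. Cooper, M. Dyer, C. Greenhill, A. Handley. The flip Markov chain for connected regular graphs. *Discrete Applied Mathematics*, 2019.
- F. Diehl. Edge contraction pooling for graph neural networks. arXiv preprint, 2019.
- M. H. Dupty, Y. Dong, W. S. Lee. PF-GNN: Differentiable particle filtering based approximation of universal graph representations. *ICLR*, 2022.
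- M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- D. Grattarola, D. Zambon, F. M. Bianchi, C. Alippi. Understanding pooling in graph neural networks. *IEEE TNNLS*, 2022.
- L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.
- P. J. Kelly. A congruence theorem for trees. *Pacific Journal of Mathematics*, 1957.
- S. Kiefer, D. Neuen. Bounding the Weisfeiler-Leman dimension via a depth analysis of I/R-trees. *LICS*, 2024.
- S. Kiefer, P. Schweitzer, E. Selman. Graphs identified by logics with counting. *MFCS*, 2015.
- V. Lachi, A. Moallemy-Oureh, A. Roth, P. Welke. Expressive pooling for graph neural networks. *TMLR*, 2025.
- K. Limbeck, N. Häusermann, M. Carrasco, G. Wolf, B. Rieck. Diversity curves for graph representation learning. arXiv:2605.06466, 2026.
- P. Mahlmann, C. Schindelhauer. Peer-to-peer networks based on random transformations of connected regular undirected graphs. *SPAA*, 2005.
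- B. D. McKay, A. Piperno. Practical graph isomorphism, II. *Journal of Symbolic Computation*, 2014.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- C. Qian et al. Ordered subgraph aggregation networks. *NeurIPS*, 2022.
- M. Ramana, E. Scheinerman, D. Ullman. Fractional isomorphism of graphs. *Discrete Mathematics*, 1994.
- G. Rattan, T. Seppelt. Weisfeiler-Leman and graph spectra. *SODA*, 2023.
- L. Sbicego, X. Dong, D. Thanou. Hierarchical graph representation learning with pooling-induced substructures. arXiv:2611.14126, 2026.
- T. Snelleman et al. Edge-based graph component pooling. arXiv preprint, 2024.
- A. Soeteman, B. ten Cate. Logical expressiveness of graph neural networks with hierarchical node individualization. arXiv:2506.13911, 2025.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

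## A Appendix

### A.1 Blocks with One Cell

We complete the proof of Lemma 4.3. All degrees below are taken inside $K$ unless we say otherwise. The block induces a $d$-regular graph on $s$ nodes. Since it is unsolved, $2\le d\le s-3$ and $s\ge6$.

The first move individualizes one node $v\in K$. Let $N$ be its set of neighbors in $K$, and let $M=K\setminus(N\cup\{v\})$. Both sets have at least two nodes and are unions of new cells, so $g\ge2$.

If $K$ is a cubic block, then $\sigma(K)=0$. Either $g\ge3$, or $N$ and $M$ are cells of sizes 3 and 6, in which case $\sigma'\ge1$. The drop is at least 3.

From now on, $K$ is not a cubic block. Then $\sigma(K)=1$, and one move suffices whenever $g+\sigma'\ge4$. This leaves the following cases.

**We have $g=3$.** Suppose that $\sigma'=0$. By (F3) and $s\ge6$, the three cells other than $\{v\}$ form a triangle block, with cell size $m\ge2$. A node of $N$ has degree $3+a$ and a node of $M$ has degree $2+a'$, with $a,a'\in\{0,m-1\}$. Equality forces $m=2$ and $d=3$. But $d=|N|$ is a multiple of $m$. Hence $\sigma'\ge1$.

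**We have $g=2$, and $N,M$ is not mixed.** Both sets are then blocks with one cell. If neither is a cubic block, $\sigma'\ge2$. If there are no edges between them, $N$ is complete. If all edges are present, $M$ is independent.

If $M$ is a cubic block, the first alternative holds, so $d=3$ and $\sigma(N)=2$. If $N$ is a cubic block, the second holds, so $10=d=1+3+|M|$ and $\sigma(M)=5$. Again $\sigma'\ge2$.

**We have $g=2$, and $N,M$ is mixed.** Make a second move on this pair. Let $g'$ be the number of cells it gains, and let $\sigma''$ be the resulting total slack inside $K$. The two moves yield a drop of $1+g'+\sigma''$, so we need $g'+\sigma''\ge5$. Put $b=e(N,M)$ and $\mu=e(M,N)$. Then

$$db=|M|\mu,\qquad e(N,N)=d-1-b,\qquad e(M,M)=d-\mu.$$

*Suppose that $b=1$.* Then $e(M,M)=\mu(|M|-1)$, which forces $\mu=1$. So $N$ and $M$ are joined by a perfect matching, $M$ is complete, and $N$ induces the complement of a perfect matching. In particular, $d$ is even, and $s=2d+1\ge6$ gives $d\ge4$. The second move produces four singletons and one block with two cells of size $d-2$. Thus $g'=4$ and $\sigma''\ge1$.

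*Suppose that $b\ge2$ and $\mu=1$.* Let $y\in N$ and $x\in M$ be the endpoints, and put $R=M\setminus\mathcal N_y$. The node $x$ has $d-1$ neighbors in $M$, of which at most $b-1\le d-2$ lie outside $R$. Also $|R|=(d-1)b>d-1$. Adjacency to $x$ therefore splits $R$ into nonempty sets $R_1,R_2$. The six nonempty sets

$$\{y\},\quad N\setminus\{y\},\quad\{x\},\quad(M\cap\mathcal N_y)\setminus\{x\},\quad R_1,\quad R_2$$

are unions of cells, so $g'\ge4$.

Assume that $g'=4$ and $\sigma''=0$, so that these sets are the cells. Every node of $R$ has exactly one neighbor in $N\setminus\{y\}$, which has $d-1\ge b\ge2$ nodes. Hence $N\setminus\{y\},R_1,R_2$ lie in one block, which must be a triangle block. Since $\mu=1$, nodes of $N\setminus\{y\}$ have no neighbors in $M\setminus R$, and so $b=2$.

The node $y$ is adjacent to all or none of $N\setminus\{y\}$. As $e(N,N)<d-1$, it is adjacent to none. Then $d=b+1=3$ and $s=10$, so $K$ is a cubic block, a contradiction.

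*Suppose that $b,\mu\ge2$.* By (F2), both $N$ and $M$ split into at least three cells, so $g'\ge4$. Assume that $g'=4$ and $\sigma''=0$. If no triangle block arises, (F3) gives $|N|=|M|=3$. Then $K$ is 3-regular on seven nodes, which is impossible.

Otherwise, let $T_1,T_2,T_3$ be the cells of the triangle block, each of size $m\ge2$. In some order, $N$ and $M$ are

$$X=\{x\}\cup T_1\cup T_2,\qquad Y=\{y\}\cup T_3\cup Z,$$

where $x,y$ are the endpoints. The cell $Z$ is a block of slack zero, so $|Z|\in\{1,10\}$.

The graph induced on $X$ is regular and neither empty nor complete. Hence $x$ is adjacent to exactly one of $T_1,T_2$. Comparing degrees inside $X$ gives $2+a=1+a'$ with $a,a'\in\{0,m-1\}$, so $m=2$. Then $|X|=5$ and $|Y|\in\{4,13\}$, contradicting (F1). □

### A.2 Eleven Nodes Require Three Layers

Write the Petersen graph as a hexagon $x_0,\dots,x_5$, nodes $y_i$ adjacent to $x_i$ and $x_{i+3}$ for $i=0,1,2$, and a node $v$ adjacent to all $y_i$. Let $G$ arise by adding a node $a$ adjacent to all ten nodes, and let all features be equal. The graph $G$ is not uniform. We compare it with two graphs.

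- The graph $G'$ arises by the flip at $x_1x_2$ that replaces $x_0x_1,x_2x_3$ with $x_0x_2,x_1x_3$. It shares with $G$ the partition $\{a\},\{v\},\{y_0,y_1,y_2\},\{x_0,\dots,x_5\}$.
- The graph $G''$ arises by replacing $x_1x_2,x_4x_5$ with $x_1x_4,x_2x_5$. It shares with $G$ the partition whose only non-singleton cells are $\{y_1,y_2\}$, $\{x_1,x_5\}$ and $\{x_2,x_4\}$.

In all three graphs, $a$ is the only node of degree ten. The Petersen graph has girth five, whereas $G'-a$ contains the 4-cycle $y_1x_1x_3x_4$ and $G''-a$ contains the triangle $y_1x_1x_4$. So neither $G'$ nor $G''$ is isomorphic to $G$.

Consider an XP network of depth two on $G$. In the first layer, all Petersen edges have one score and all edges at $a$ have one score. Thus $x_1x_2$ or $av$ can be selected.

After $av$ is contracted to a supernode $z$, scores depend only on the cells $\{z\}$, $\{y_0,y_1,y_2\}$ and $\{x_0,\dots,x_5\}$. The second layer can therefore select one of $x_1x_2$, $zy_0$, $zx_0$ and $y_0x_0$.

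If $x_1x_2$ is selected in either layer, Lemma 2.3 gives a run on $G'$ with the same output. Otherwise, both contractions involve only singleton cells of the partition shared with $G''$, and Lemma 2.3 gives such a run on $G''$. The network therefore does not compute the indicator of the isomorphism class of $G$. □
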